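# When Does Optimal Univariate Microaggregation Beat Fixed-Size Groups?

Claude

*Autonomous unpublished manuscript*

**Abstract** - Hansen and Mukherjee solved univariate microaggregation by a shortest-path algorithm, and simulated the ratio $R$ of the information loss of fixed-size groups to the optimal loss. We determine how this ratio scales. We assume $n$ independent observations from a smooth density with regular tails, and a minimum group size $k$ dividing $n$, with $k\to\infty$ and $n/k\to\infty$. If $n/k^2\to0$, fixed-size groups are exactly optimal with high probability. If $n/k^2\to\infty$, they are not, and the mean optimal group size is $k+\kappa/2+o(1)$, where the constant $\kappa\in[0.75,5.39]$ does not depend on the distribution. In this second regime $R=1+(\kappa+o(1))/k$ for short-tailed data such as the uniform. For normal and exponential data, $R-1$ is $k^{-2+o(1)}$ times a random factor whose limit law we identify.

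**Index Terms** - Microaggregation, information loss, shortest paths, average-case analysis, order statistics, last passage percolation.

## 1. INTRODUCTION

Microaggregation protects a numerical attribute by publishing only the means of groups of at least $k$ records. The classical method sorts the records and cuts after every $k$th one [2]. Domingo-Ferrer and Mateo-Sanz [3] and Sande [10] let the group sizes vary. Hansen and Mukherjee [6] showed that the best partition is a shortest path, and Stamm and Schaub [12] compute it in linear time on sorted data.

What is gained by computing it? The simulations in [6] report the ratio $R$ of the fixed-size loss to the optimal loss. As $k$ goes from 2 to 8, its mean falls from 2.25 to 1.27 for uniform data, and from 1.32 to 1.03 for normal data. There is asymptotic theory for estimators based on fixed-size groups [11], but we know of none for this ratio or for the optimal group sizes.

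We give such a theory for large $k$ and $n/k$, under the assumptions of section 2. Optimization begins to help when $n$ is of order $k^2$ (Theorem 1). Beyond that threshold, the optimal groups have on average $\kappa/2$ extra records, for a universal constant $\kappa$ (Theorem 2). For short tails, $k(R-1)$ tends to the same $\kappa$, so the benefit of optimizing can be read from the number of published groups (Theorem 3). For a range of longer tails, the benefit is of smaller order and remains random in the limit (Theorem 4).

Section 2 states the model. Section 3 proves the theorems. Section 4 compares them with the simulations in [6], and section 5 concludes.

## 2. THE PROBLEM AND PRIOR RESULTS

Let $V_1<\dots<V_n$ be the sorted observations and $d_i=V_{i+1}-V_i$. Let $L(a,b)$ be the sum of squared errors (SSE) of $V_{a+1},\dots,V_b$ about their mean. An optimal partition minimizes the total SSE subject to all groups having at least $k$ records. Write $F$ for the SSE of the fixed-size partition and $F-G$ for the optimum, so that $R=F/(F-G)$.

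**Result 1** [3], [6]. Optimal groups are runs of $k$ to $2k-1$ consecutive records. Hence optimal partitions are the shortest paths from node $0$ to node $n$ along arcs $(a,b)$ of length $L(a,b)$, $k\le b-a<2k$.

The observations are independent, with a quantile function $Q\in C^2(0,1)$ such that $q=Q'>0$.

**Result 2** [9]. Let $E_0,E_1,\dots$ be independent exponential variables of mean 1, and $\Gamma_i=E_0+\dots+E_{i-1}$. The sorted sample can be realized as $V_i=Q(U_i)$ with $U_i=\Gamma_i/\Gamma_{n+1}$.

We call the lower end of the distribution *flat*, of index 0, if $q$ extends to a positive $C^1$ function on $[0,1/2]$. We call it a *tail of index* $\alpha\in(0,\infty)$ if $-uq'(u)/q(u)\to\alpha$ as $u\to0$. This index is Parzen's tail exponent [8]. The upper end is classified in the same way by $q(1-u)$. The distribution is *regular* if each end is flat or a tail. The indices are $(0,0)$ for the uniform, $(1,1)$ for the normal and lognormal, and $(0,1)$ for the exponential.

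**Standing assumptions.** The distribution is fixed and regular, $k$ divides $n$, $k\to\infty$, and $n/k\to\infty$.

We write $\Rightarrow$ for convergence in distribution, and $c,C$ for positive constants independent of $n$ and $k$.

## 3. THE SHORTEST PATH ON RANDOM DATA

We first give each record a price for being an extra member of a group. We then show that the prices converge to a Gaussian field on stretches of order $k^2$ records, and assemble these stretches.

### 3.1 Price Construction

A *window* $(a,b]$ consists of records $a+1,\dots,b$, where $a$ and $b$ are multiples of $k$. Let $F[a,b]$ be its fixed-size SSE. For a partition $\pi$ of the window into runs of at least $k$ records, put
$$\Delta(\pi)=F[a,b]-\mathrm{SSE}(\pi),\qquad N(\pi)=(b-a)/k-(\text{number of groups}),$$
and let $G[a,b]=\max_\pi\Delta(\pi)$. A record is *surplus* if it is not among the first $k$ of its group. There are $kN(\pi)$ surplus records $r_1<r_2<\cdots$, and $r_i\equiv i\pmod k$.

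Let $A_r$ and $B_r$ be the distances from $V_r$ to the means of its $k$ predecessors and its $k$ successors. Adding a point to a group of $m$ points raises the SSE by $m/(m+1)$ times its squared distance from their mean. Therefore $D_r=L(r,r+k)-L(r-1,r+k-1)$ satisfies
$$D_r=\tfrac{k}{k+1}(A_{r+k}^2-B_r^2)=\frac1k\Big(\sum_{l=0}^{k-1}d_{r+l}\Big)\Big(\sum_{l=0}^{k-1}(2l+1-k)d_{r+l}\Big).\tag{1}$$

We reweight the arcs by a node potential, as in [4]. Choose a *base node* $z$. Set $h(r)=-L(z,z+k)/k$ for $z<r\le z+k$, and extend $h$ to all records by $h(r)-h(r+k)=D_r$. By induction in both directions,
$$h(a+1)+\dots+h(a+k)=-L(a,a+k)\quad\text{for }0\le a\le n-k.\tag{2}$$
The *price* of record $r>k$ is $p(r)=h(r)+\frac{k}{k+1}A_r^2$. By (1),
$$p(r)-p(r+k)=\tfrac{k}{k+1}(A_r^2-B_r^2).\tag{3}$$
The *reduced length* of the group between nodes $a$ and $b$ is $L(a,b)+\sum_{a<r\le b}h(r)$. The *charge* of a surplus record $r$ in that group is $h(r)+L(a,r)-L(a,r-1)$.

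**Lemma 1.**
The reduced length of a group is the sum of its charges. The charges of a partition $\pi$ of a window sum to $-\Delta(\pi)$. The charge of $r$ is at least $p(r)$.

**Proof:**
The first claim follows from (2) by telescoping. The second follows because $h$ sums to $-F[a,b]$ over the window. For the third, suppose $r$ has $m\ge k$ predecessors in its group. Both $m/(m+1)$ and the distance from $V_r$ to their mean increase with $m$. ∎

To *cut* an optimal partition at a multiple $z$ of $k$, split the group that straddles $z$, if any. Then merge each piece with fewer than $k$ records into its neighbor on the same side. The number of groups changes by at most one, and the SSE rises by at most
$$\mathrm{err}(z)=3k(V_{z+3k}-V_{z-3k})^2.$$
Our cuts will be at least $6k$ from one another and from the ends, so they do not interact.

**Lemma 2.**
Cut an optimal partition of a window. The gain $G$ of the window exceeds the sum of the gains of the pieces by an amount between $0$ and $\sum\mathrm{err}(z)$. The partition $\pi$ induced on a piece $(a,b]$ satisfies $\Delta(\pi)\ge G[a,b]-\mathrm{err}(a)-\mathrm{err}(b)$, where an end that is not a cut contributes zero.

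**Proof:**
Concatenation gives the lower bound in the first claim, and cutting gives the upper bound. For the second claim, cut only at $a$ and $b$ and replace $\pi$ by an optimal partition of $(a,b]$. The result cannot be better than the original optimum. ∎

### 3.2 The Limiting Problem

Let $s(\theta,t)$ be bounded, measurable and 1-periodic in $\theta$. For an interval $I$ define
$$\Phi(s;I)=\sup_{N,\tau}\Big(-\int_0^N s(\theta,\tau(\theta))\,d\theta\Big),$$
over integers $N\ge0$ and nondecreasing $\tau:(0,N]\to I$. In the application, $\tau(i/k)$ is the position of the $i$th surplus record, in units of $k^2$. This is a cyclic, continuous relative of the last passage functional of Glynn and Whitt [5].

**Lemma 3.**
Let $I$ have length $M$. Suppose that $\int_0^1s(\theta,t)d\theta\ge\eta>0$ for all $t$, and that $|s(\theta,t)-s(\theta,t')|\le\eta$ whenever $|t-t'|\le\delta$. Then only $N\le M/\delta$ need be considered, so $\Phi(s;I)\le(M/\delta)\sup|s|$. For compact $I$, the functional $\Phi$ is continuous in the supremum norm at every continuous $s$ whose $\theta$-averages are positive.

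**Proof:**
If $\tau$ varies by at most $\delta$ on $(i,i+1]$, the integral of $s$ there is nonnegative, and that unit interval can be deleted. At most $M/\delta$ unit intervals remain. Near a continuous $s$ with positive averages, a single pair $\eta,\delta$ works for all functions, so $\Phi$ is Lipschitz there. ∎

Let $\psi(x)=2(x-\lfloor x\rfloor)-1$. Let $X(\theta,t)$ be the continuous version of the integral of $\psi(x-\theta)$ against white noise on $[0,1]\times[0,t]$. This is a centered Gaussian field with covariance
$$\min(t,t')\big(\tfrac13-2|\theta-\theta'|+2|\theta-\theta'|^2\big),\qquad|\theta-\theta'|\le1,$$
and $\int_0^1X(\theta,t)d\theta=0$. For $\lambda>0$ put $g(\lambda,M)=\mathbb E\,\Phi(\lambda-X;[0,M])$.

**Lemma 4.**
There is a constant $\kappa$ with $3/4\le\kappa\le18/(2\sqrt2-1)^2<5.39$ such that, for every $\lambda>0$,
$$\lim_{M\to\infty}g(\lambda,M)/M=\kappa/(72\lambda).$$

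**Proof:**
Adding a function of $\theta$ alone, of mean zero, does not change $\Phi$. So concatenation shows that $g$ is superadditive in $M$, and the limit exists in $[0,\infty]$. Brownian scaling gives $g(x\lambda,x^2M)=xg(\lambda,M)$, so the limit is proportional to $1/\lambda$. It remains to bound its value $\kappa/12$ at $\lambda=1/6$.

We use the upward truncated variation (see [7]). For a standard Brownian motion $H$, let $\mathrm{TV}_x(H)$ be the supremum of $\sum_i(H(t_i')-H(t_i)-x)$ over $0\le t_1\le t_1'\le t_2\le\dots\le M$. Reflect $H$ in $[0,x]$, writing $\zeta=H+K_0-K_x$, where $K_0$ and $K_x$ are the pushes at the two barriers. Every such sum is at most $K_x(M)$. Equality holds when each interval runs from the last visit to $0$ before an upcrossing to the last visit to $x$ before the next return to $0$ or time $M$. Itô's formula gives $\mathbb E\zeta(M)^2=M-2x\,\mathbb EK_x(M)$. Hence
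$$\frac M{2x}-\frac x2\le\mathbb E\,\mathrm{TV}_x(H)\le\frac M{2x}.\tag{4}$$

For the lower bound, take $\tau$ constant on each interval $(i/2,(i+1)/2]$. The process $\int_{1/2}^1X\,d\theta=-\int_0^{1/2}X\,d\theta$ is a Brownian motion with variance $t/48$. So (4) gives $\kappa/12\ge(1/48)/(2/6)=1/16$.

For the upper bound, expand $\psi=\sum_{j\ge1}2^{-j}\psi_j$, where $\psi_j=\pm1$ according to the $j$th binary digit. Correspondingly $X=\sum_j2^{-j}X_j$. The series converges uniformly on $[0,1]\times[0,M]$, because $X_j$ has the law of $X_1(2^{j-1}\theta,t)$. Each $X_j(\theta,\cdot)$ is a standard Brownian motion, and $X_j(\theta+2^{-j},\cdot)=-X_j(\theta,\cdot)$. Pairing consecutive intervals of length $2^{-j}$ gives, for any $x_j>0$,
$$\int_0^NX_j(\theta,\tau(\theta))d\theta\le\int_0^{2^{-j}}\mathrm{TV}_{x_j}(-X_j(\theta,\cdot))\,d\theta+\frac{x_jN}2.$$
Let $\sigma=\sum_j2^{-3j/2}=1/(2\sqrt2-1)$ and $x_j=2^{-j/2}/(3\sigma)$. Then $\sum_j2^{-j}x_j/2=1/6$, so the terms in $N$ cancel. By (4), $\kappa/12\le\sum_j4^{-j}/(2x_j)=3\sigma^2/2$. ∎

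### 3.3 Prices in a Random Sample

We treat indices up to $2n/3$. The upper half of the sample is handled by negating the data, which reverses $E_0,\dots,E_n$.

Let $W(x)=q(x/n)/n$, the typical gap near record $x$. Put $\ell(x)=n$ if the lower end is flat and $\ell(x)=x$ if it is a tail. For $0<x\le y\le2n/3$,
$$\frac{|W'(x)|}{W(x)}\le\frac C{\ell(x)},\qquad W(y)\le CW(x),\qquad\int_x^{2n/3}\frac{W^2}{\ell}\le CW(x)^2.\tag{5}$$
For a tail, the last two bounds follow from $W(y)/W(x)\le C(y/x)^{-\alpha/2}$, which is obtained by integrating $q'/q$.

Let $\Omega$ be the event that $|\Gamma_i/i-1|\le k^{-1/8}$ for all $\sqrt k\le i\le n+1$. Chernoff's bound gives $\mathbb P(\Omega)\to1$. On $\Omega$ the mean value theorem gives
$$d_i=(1+o(1))W(i)E_i\tag{6}$$
uniformly for $i\ge\sqrt k$, and for all $i$ if the end is flat. Thus for $z\ge6k$ and $a\ge k$,
$$\mathbb E[\mathrm{err}(z);\Omega]\le Ck^3W(z)^2,\qquad\mathbb E[F[a,b];\Omega]\le Ck^2\int_a^bW^2.\tag{7}$$

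Let $\hat D_r$ be the last expression in (1), with each $d_i$ replaced by $E_i$. Fix $M$. For a multiple $a$ of $k$, which may depend on $n$, define
$$X_n(\theta,t)=k^{-2}\sum_{0\le j<\lfloor kt\rfloor}\hat D_{a+jk+\lceil k\theta\rceil},\qquad0<\theta\le1.$$

**Lemma 5.**
$X_n\Rightarrow X$ in the supremum norm on $(0,1]\times[0,M]$. Stretches $[a,a+Mk^2]$ that overlap in $o(k^2)$ indices have independent limits. There is a random variable $\Lambda\ge1$, each moment of which is bounded uniformly in $k$ and $a$, such that:

(i) $|X_n(\theta,t)-X_n(\theta,t')|\le\Lambda(|t-t'|+1/k)^{1/4}$ for $t,t'\le M+1$;

(ii) every sum of $l\le6k$ consecutive $E_i$ with indices in $[a-3k,a+(M+1)k^2]$ is within $\Lambda k^{3/4}$ of $l$.

**Proof:**
Write $\hat D_r=Y_rT_r/k$, where $Y_r=\sum_{l<k}E_{r+l}$ and $T_r=\sum_{l<k}(2l+1-k)(E_{r+l}-1)$. Reversing these $k$ variables changes the sign of $\hat D_r$, so it is centered.

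For independent centered variables and $\nu\ge2$, the Marcinkiewicz-Zygmund inequality gives $\|\sum\xi_i\|_\nu\le C_\nu(\sum\|\xi_i\|_\nu^2)^{1/2}$. With Hölder's inequality this yields
$$\|\hat D_r\|_\nu\le Ck^{3/2},\qquad\|\hat D_r-T_r\|_\nu\le Ck,\qquad\|\hat D_r-\hat D_{r+m}\|_\nu\le Ck\sqrt m\quad(m\le k).$$
For the last bound, note that $T_r-T_{r+m}$ has $2m$ coefficients of size $O(k)$ and at most $k$ others of size $O(m)$, while $\|Y_r-Y_{r+m}\|_\nu\le C\sqrt m$.

Now sum over even and odd $j$ separately, so that the terms are independent. On the grid of mesh $1/k$ we obtain
$$\|X_n(\theta,t)-X_n(\theta',t')\|_\nu\le C(|\theta-\theta'|+|t-t'|)^{1/2}.$$
Kolmogorov's criterion, applied to the interpolated field, gives (i) and tightness.

Replacing $\hat D_r$ by $T_r$ changes $X_n(\theta,t)$ by $O(k^{-1/2})$ in $L^2$. The resulting sums are linear in the $E_i-1$, with coefficients $O(1/k)$, and their covariances are Riemann sums for those of $X$. Lindeberg's theorem identifies the limit, jointly for several stretches.

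Finally, (ii) concerns $O(k^3)$ sums, each with $\nu$th central moment $O(k^{\nu/2})$. The largest deviation, divided by $k^{3/4}$, therefore has $\nu$th moment $O(k^{3-\nu/4})$, which is bounded for $\nu\ge12$. ∎

Call the sample *good* for the stretch if $\Omega$ holds and $\Lambda\le k^{1/8}$. This has probability $1-o(1)$. Call an index *interior* if it exceeds $Jk$. Here $J=1$ for a flat end. For a tail, $J\to\infty$ is an integer sequence with $J=o(\min(k,n/k))$, growing slowly enough for Lemma 7 below. In both cases $k/\ell(r)\to0$ uniformly over interior $r$.

Put $w_r=q(U_r)/\Gamma_{n+1}$, which is $(1+o(1))W(r)$ on $\Omega$. For $r\le r'$ congruent modulo $k$, let $S(r,r')=-S(r',r)$ be the sum of $w_i^2\hat D_i$ over $i=r,r+k,\dots,r'-k$.

**Lemma 6.**
Let $r$, $r'$ and the base node $z$ be interior and lie in $[a,a+Mk^2+3k]$. Let $r^*\in(z,z+k]$ be congruent to $r$. Uniformly over good samples,
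$$V_{r+l}-V_r=(l+o(k))W(r)\qquad(|l|\le3k,\ r+l\ge1),\tag{8}$$
$$p(r)=\tfrac16k^2W(r)^2+S(r,r^*)+o\big(k^2W(\min(r,z))^2\big),\tag{9}$$
$$|S(r,r')|\le C\Lambda k^2W(r)^2\big((r'-r)/k^2\big)^{1/4}\qquad(r\le r',\ r\equiv r').\tag{10}$$

**Proof:**
Equation (8) follows from (5), (6) and Lemma 5(ii). It gives $A_r^2\sim k^2W(r)^2/4$ and $h(r^*)\sim-k^2W(r^*)^2/12$.

Write $\mu=W'(r)/W(r)$ and $\ell=\ell(r)$. For $0\le l<k$ we have $d_{r+l}=w_rE_{r+l}\,q(\xi)/q(U_r)$ for some $\xi\in[U_{r+l},U_{r+l+1}]$. By (ii), $\xi-U_r=(l+o(k))/n$. By regularity, $q'/(nq)=\mu+o(1/\ell)$ on $[U_r,U_{r+k}]$. Hence
$$d_{r+l}=w_rE_{r+l}\big(1+\mu l+o(k/\ell)\big).$$
Summation by parts and (ii) give $T_r=o(k^2)$ and $\sum_{l<k}(2l+1-k)lE_{r+l}=k^3/6+o(k^3)$. Substitution in (1) gives
$$D_r=w_r^2\Big(\hat D_r+\frac{\mu k^3}6+o\Big(\frac{k^3}\ell\Big)\Big)=w_r^2\hat D_r+\frac{k^2}{12}\big(W(r+k)^2-W(r)^2\big)+o\Big(\frac{k^3W(r)^2}{\ell}\Big).$$
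Sum this along the progression between $r$ and $r^*$, bounding the errors by the integral in (5). We get $h(r)=-k^2W(r)^2/12+S(r,r^*)$ up to the error in (9). Since $1/4-1/12=1/6$, this proves (9).

Similarly $|w_{i+k}^2-w_i^2|\le CkW(i)^2/\ell(i)$. By (5), the weights in $S(r,r')$ have maximum and total variation at most $CW(r)^2$. Summation by parts and (i) give (10). ∎

### 3.4 The Threshold

**Lemma 7.**
Let the base node $b\le\min(k^2,n/2)$ be an interior multiple of $k$. With probability at least $1-Cb/k^2-o(1)$, every interior $x\le b+3k$ satisfies
$$p(x)\le k^2W(x)^2\qquad\text{and}\qquad p(r)\ge ck^2W(x)^2\ \text{ for all }k<r\le x.$$
On this event $G[0,b]=0$.

**Proof:**
Use Lemma 6 with $a=0$ and $M=1$. By Markov's inequality for $\Lambda^4$, with the stated probability the sample is good and (10) gives $|S(x,x^*)|\le k^2W(x)^2/12$ for all these $x$. Then (9) and (5) prove the claims for interior $r$. This settles a flat end.

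For a tail, first hold $J$ fixed and let $k<r\le Jk$. We have
$$A_r=\sum_{l=0}^{k-1}(1-l/k)d_{r-1-l},\qquad B_r=\sum_{l=0}^{k-1}(1-l/k)d_{r+l}.$$
For large $n$, the function $W$ decreases on $(0,(J+1)k]$, and $W(r+l)\le(1-c_J)W(r)$ for $k/2\le l<k$. Drop the terms of $A_r$ with index below $\sqrt k$. For a good sample, (6) and (ii) give
$$A_r\ge(\tfrac12-o(1))kW(r),\qquad B_r\le(\tfrac12-\tfrac18c_J+o(1))kW(r).$$
So $A_r\ge B_r$ for large $n$, and this remains true if $J\to\infty$ slowly enough. By (3), $p(r)$ is at least the price of the first interior record congruent to $r$, which gives the lower bound. Lemma 1 gives the last claim. ∎

Let $n_0=k\lfloor n/(2k)\rfloor$ be the middle node.

**Theorem 1.**
Under the standing assumptions, if $n/k^2\to0$, the fixed-size partition is the unique optimal partition with probability tending to 1. If $n/k^2\to\infty$, it is optimal with probability tending to 0.

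**Proof:**
Let $n/k^2\to0$ and take base node $n_0$. By Lemmas 1 and 7, with probability $1-o(1)$ every arc that starts at or before $n_0$ and has more than $k$ records has positive reduced length.

Now negate the data and take base node $n-n_0-k$. The base block consists of the same records as before. By (2), $h$ is merely reversed, so the reduced lengths are unchanged. The same argument therefore covers the arcs that start after $n_0$. Arcs with exactly $k$ records have reduced length zero, and the first claim follows.

The second claim follows from Theorem 2 below, since $\kappa>0$. ∎

### 3.5 The Gain in a Window

From now on $n/k^2\to\infty$. Fix $\varepsilon,M>0$, and consider windows with $\varepsilon k^2\le a<b\le3n/5$ and $b-a\le Mk^2$. To keep track of the number of groups, define
$$G_\eta[a,b]=\max_\pi\Big(\frac{\Delta(\pi)}{k^3W(a)^2}+\eta N(\pi)\Big).$$
Let $\eta_*$ be the minimum of $W(x)^2/(12W(a)^2)$ over $a\le x\le a+Mk^2$. By (5), $\eta_*\ge c$, where constants may now depend on $\varepsilon$ and $M$.

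**Lemma 8.**
(a) On $\Omega$, we have $0\le G_\eta[a,b]\le C\Lambda^{10}$ for all $\eta\le\eta_*$.

(b) Suppose $(b-a)/k^2\to M$ and $W(a+tk^2)/W(a)\to v(t)$ uniformly on $[0,M]$, with $v$ positive and $C^1$. For fixed $\eta<\min v^2/6$,
$$G_\eta[a,b]\Rightarrow\Phi(s-\eta;[0,M]),\qquad s(\theta,t)=\frac{v(t)^2}6-\int_0^tv(y)^2X(\theta,dy).$$
Disjoint windows converge jointly to independent limits.

**Proof:**
Take base node $a$, and put $s_n(\theta,t)=p(a+k\lfloor kt\rfloor+\lceil k\theta\rceil)/(k^2W(a)^2)$ for $0<\theta\le1$, extended periodically. Given $\pi$, let $\tau=\lfloor(r_i-a-1)/k\rfloor/k$ on $((i-1)/k,i/k]$. Since $r_i\equiv i\pmod k$,
$$\sum_ip(r_i)=k^3W(a)^2\int_0^{N(\pi)}s_n(\theta,\tau(\theta))\,d\theta.$$
Thus Lemma 1 gives $G_\eta\le\Phi(s_n-\eta;[0,M])$.

(a) It suffices to take $\eta=\eta_*$. For a good sample, (2) and (8) give
$$\int_0^1s_n(\theta,t)d\theta=(\tfrac16+o(1))\,W(a+tk^2)^2/W(a)^2\ge\eta_*+c.$$
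By (9) and (10), $|s_n|\le C\Lambda$ and $|s_n(\theta,t)-s_n(\theta,t')|\le C\Lambda|t-t'|^{1/4}+o(1)$. Lemma 3 with $\delta=c\Lambda^{-4}$ gives $\Phi(s_n-\eta_*;[0,M])\le C\Lambda^5$.

If $\Omega$ holds but the sample is not good, then $k<\Lambda^8$. In that case use $N(\pi)\le Mk$ and $\Delta(\pi)\le F[a,b]\le C\Lambda^2k^4W(a)^2$.

(b) Insert Lemma 5 into (9) and sum by parts. The weights $w_i^2/W(a)^2$ converge uniformly to $v^2$ and have bounded total variation, so $s_n\Rightarrow s$ in the supremum norm. By Skorokhod's representation we may assume that $s_n\to s$ and that the sample is eventually good, almost surely. Lemma 3 then gives $\limsup G_\eta\le\Phi(s-\eta;[0,M])$.

For the reverse inequality, fix $N\ge1$ and $\tau$. Replace $\tau(\theta)$ by $(1-\delta)\tau(\theta)+\delta M(\theta+1)/(N+2)$. For small $\delta$ this changes the integral of $s$ arbitrarily little. Partition the window into $(b-a)/k-N$ groups, placing the $i$th of the $kN$ surplus records in group number $j_i=\lfloor k\tau(i/k)\rfloor$. These groups exist for large $k$.

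Then $r_i=a+kj_i+i$, and each group has $O(1)$ surplus records. By (8), each charge is $p(r_i)+o(k^2W(a)^2)$. By Lemma 1, $-\Delta(\pi)/(k^3W(a)^2)$ is within $o(1)$ of a Riemann sum for $\int_0^Ns(\theta,\tau(\theta))d\theta$. The integrand is Riemann integrable because $\tau$ is monotone. This proves the reverse inequality. Independence comes from Lemma 5. ∎

Let $k^2\le a$ and $a+k^2\le b\le3n/5$. Cut $(a,b]$ into *short* windows, of lengths between $k^2$ and $2k^2$. Lemmas 2 and 8(a), with (7), give the first of the bounds
$$\mathbb E[G[a,b];\Omega]\le Ck\int_a^bW^2,\qquad G[0,k^2]=O_p\big(k^3W(k^2)^2\big).\tag{11}$$
For the second, write $b_x=k\lfloor kx\rfloor$ and cut at $b_\varepsilon$. By Lemma 7, $G[0,b_\varepsilon]=0$ with probability at least $1-C\varepsilon-o(1)$. Lemma 8(a) and (7) bound the rest, and $\varepsilon$ is arbitrary.

### 3.6 Group Size and SSE Ratio

The next two proofs use the same cuts. Fix a small $\delta>0$ and a large integer $M$. Cut at $n_0,\ n_0-Mk^2,\ n_0-2Mk^2,\dots$, stopping at the last such node above $\delta n$. This produces the *long* windows. Cut at $k^2$, and divide the range between $k^2$ and the long windows into short windows. Treat the upper half likewise.

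For long windows, Lemma 8 applies with $v=1$ and $\eta_*\to1/12$. Fix $|\eta|<1/12$. The variables $G_\eta1_\Omega$ have bounded fourth moments, and Lemma 8(b) holds for every sequence of choices of two distinct long windows. Hence their means tend to $g(1/6-\eta,M)$ and their covariances tend to zero, uniformly. The number of long windows tends to infinity, so Chebyshev's inequality gives
$$\text{average of }G_\eta\text{ over the long windows}\ \to\ g(1/6-\eta,M)\quad\text{in probability}.\tag{12}$$
This also holds with weights $W(a)^2$, which are within a constant factor of one another.

**Theorem 2.**
Under the standing assumptions, if $n/k^2\to\infty$, the mean group size $\bar m$ of an optimal partition satisfies $\bar m-k\to\kappa/2$ in probability.

**Proof:**
Cut the optimal partition, and let $\pi$ be the part in a long or short window $(a,b]$. Put $e=(\mathrm{err}(a)+\mathrm{err}(b))/(k^3W(a)^2)$. For $\eta>0$, Lemma 2 and the definition of $G_{\pm\eta}$ give
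$$G_0-G_{-\eta}-e\le\eta N(\pi)\le G_\eta-G_0+e.\tag{13}$$
For long windows, (6) and (8) show that $e1_\Omega\to216$ in mean, whatever $M$ is. By (12), the average of $N(\pi)/M$ over them lies, up to $o_p(1)$, between
$$\frac{g(\frac16,M)-g(\frac16+\eta,M)-216}{\eta M}\quad\text{and}\quad\frac{g(\frac16-\eta,M)-g(\frac16,M)+216}{\eta M}.$$
Let $M\to\infty$ and then $\eta\to0$. By Lemma 4, both bounds tend to the value of $\kappa/(72\lambda^2)$ at $\lambda=1/6$, which is $\kappa/2$.

There are $O(\delta n/k^2)$ short windows. Each has $\mathbb E[N(\pi);\Omega]\le C$, by (13), (7) and Lemma 8(a).

In $(0,k^2]$, make one more cut at $b_\varepsilon$. On $(b_\varepsilon,k^2]$, (13) gives $N=O_p(1)$. On $(0,b_\varepsilon]$, Lemmas 1, 2 and 7 give $ck^3W(b_\varepsilon)^2N\le\mathrm{err}(b_\varepsilon)$ with probability at least $1-C\varepsilon-o(1)$. So $(0,k^2]$ contributes $O_p(1)$.

The cuts themselves change the number of groups by $O((\delta+1/M)n/k^2)$. Since $\delta$ and $1/M$ can be arbitrarily small, the optimal partition has $N=(\kappa/2+o_p(1))n/k^2$. Finally, $\bar m-k=kN/(n/k-N)$. ∎

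For the ratio we also need the SSE of the extreme groups. Let $\varphi(x)=\int_1^xy^{-\alpha}dy$, and let $v_j(\alpha)$ be the variance of $\varphi(x)$ for $x$ uniform on $(j-1,j)$. If the lower end has index $\alpha<3/2$, then for each fixed $j$,
$$L((j-1)k,jk)\big/\big(k^3W(k)^2\big)\to v_j(\alpha)\quad\text{in probability}.\tag{14}$$
For $j\ge2$ this follows from (6) and $W(xk)/W(k)\to x^{-\alpha}$. For $j=1$, condition on $u=U_{k+1}\sim k/n$. The values $U_i/u$, $i\le k$, then form a sorted uniform sample. The functions $(Q(ux)-Q(u))/(uq(u))$ converge to $\varphi(x)$, and are dominated by $Cx^{-\gamma}$ for some $\gamma<1/2$. They therefore converge in $L^2(0,1)$, and the law of large numbers gives (14).

**Theorem 3.**
Under the standing assumptions, suppose that $n/k^2\to\infty$ and that both ends have index less than $1/2$. Then $k(R-1)\to\kappa$ in probability. Consequently
$$R=(\bar m/k)^2+o_p(1/k).$$

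**Proof:**
The hypothesis gives $\int_0^1q^2<\infty$, and $uq(u)^2\to0$ as $u\to0$. In the lower half, (12) shows that the long windows have total gain
$$\Big(\frac{g(1/6,M)}M+o_p(1)\Big)\frac kn\int_\delta^{1/2}q^2.$$
By (7), the cuts at their ends cost at most $Ck/(Mn)$ in mean on $\Omega$. By (11), the range covered by the short windows gains at most $C(k/n)\int_0^{2\delta}q^2$ in mean on $\Omega$. The first $k^2$ records and the cut at $k^2$ contribute $O_p(k^3W(k^2)^2)=o_p(k/n)$. Add the upper half, and let $M\to\infty$ and $\delta\to0$. Lemmas 2 and 4 give
$$G=\Big(\frac\kappa{12}+o_p(1)\Big)\frac kn\int_0^1q^2.$$

In a long window, $F[a,b]/(k^4W(a)^2)\to M/12$ in mean on $\Omega$, by (8) and the bound $C\Lambda^2$. The remaining groups are bounded by (7) and, for the first group, by (14). Hence
$$F=\Big(\frac1{12}+o_p(1)\Big)\frac{k^2}n\int_0^1q^2.$$
Since $R-1=G/(F-G)$, the first claim follows. The second follows from Theorem 2. ∎

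For longer tails, the gain comes from the outermost $O(k^2)$ records, while the loss comes from the outermost $O(k)$. For $1/2<\alpha<3/2$ define $c_\alpha=\sum_{j\ge1}v_j(\alpha)<\infty$ and
$$Z_\alpha=\sup_{0<\varepsilon<M<\infty}\Phi(s_\alpha;[\varepsilon,M]),\qquad s_\alpha(\theta,t)=\frac{t^{-2\alpha}}6-\int_1^ty^{-2\alpha}X(\theta,dy).$$

**Theorem 4.**
Under the standing assumptions, let $n/k^2\to\infty$. Suppose, after negating the data if necessary, that the lower end has index $\alpha\in(1/2,3/2)$ and that $q(1-u)/q(u)\to\beta\in[0,1]$ as $u\to0$. Then
$$\Big(\frac{q(k/n)}{q(k^2/n)}\Big)^2(R-1)\Rightarrow\frac{Z_\alpha+\beta^2Z_\alpha'}{(1+\beta^2)c_\alpha},$$
where $Z_\alpha'$ is an independent copy of $Z_\alpha$. The normalizing factor is $k^{2\alpha+o(1)}$. The variable $Z_\alpha$ is almost surely positive and finite, and is not constant.

**Proof:**
Put $\omega=k^3W(k^2)^2$. Since $W(tk^2)/W(k^2)\to t^{-\alpha}$ locally uniformly, Lemma 8(b) gives
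$$G[b_\varepsilon,b_M]/\omega\Rightarrow\Phi(s_\alpha;[\varepsilon,M]).\tag{15}$$
We show that the records outside this window matter little.

*Records beyond $b_M$.* L'Hôpital's rule gives $\int_x^{n_0}W^2\sim xW(x)^2/(2\alpha-1)$ when $x/n\to0$. By Lemma 2, (7) and (11), for $M\ge1$,
$$\mathbb E\big[G[0,n_0]-G[0,b_M];\Omega\big]\le(CM^{1-2\alpha}+o(1))\,\omega.\tag{16}$$

*Records near the end.* A cut near the end is too expensive, so we move the early surplus records instead. Fix $\varepsilon<1<M$, take base node $b_\varepsilon$, and work on the event of Lemma 7. Let $\pi$ be optimal for $(0,b_M]$. Its surplus prices have sum at most zero.

After discarding fewer than $k$ of them, the surplus records beyond $b_\varepsilon$ define a pair $N,\tau$ as in the proof of Lemma 8. That proof shows that $\Phi(s_n)$ and $\sup|s_n|$ are $O_p(1)$. So the surplus prices beyond $b_\varepsilon$ sum to at least $-K\omega$, where $K=O_p(1)$. The surplus prices up to $b_\varepsilon$ therefore sum to at most $K\omega$.

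Fix an integer $j$. Put $z_i=b_{\varepsilon2^{-i}}$, and let $P_i$ count the surplus records up to $z_i$. Every such record has price at least $ck^2W(z_i)^2$, and $W(z_{i+1})^2/W(z_i)^2\to2^{2\alpha}>2$. Summing a geometric series for each record gives
$$\sum_{i=1}^jP_ik^2W(z_i)^2\le CK\omega,$$
with $C$ and $K$ independent of $j$. Choose an $i$ whose term is at most $CK\omega/j$.

Let $a$ be the last node of $\pi$ not exceeding $z_i$. Regroup the first $a$ records in groups of $k$, adding the remainder to the last of these groups. The remainder is at most $P_i$, because the number of surplus records up to $a$ is congruent to $a$ modulo $k$. The charges removed are positive, and later charges are unchanged. Each new charge is at most $Ck^2W(z_i)^2$, by Lemma 7 and (8). The new partition has fixed-size groups up to $z_{j+1}$. Hence
$$0\le G[0,b_M]-G[z_{j+1},b_M]\le CK\omega/j.$$
Let $j\to\infty$ and then $\varepsilon\to0$. For every $M>1$ and $\delta>0$ we obtain
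$$\lim_{x\to0}\limsup_n\ \mathbb P\big(G[0,b_M]-G[b_x,b_M]>\delta\omega\big)=0.\tag{17}$$

*The ratio.* By (7), (11) and Lemma 2, $G[0,n_0]/\omega$ is tight. It dominates the left side of (15), so $Z_\alpha<\infty$. Now (15)–(17) and two uses of the approximation theorem for weak limits [1, Theorem 3.2] give $G[0,n_0]/\omega\Rightarrow Z_\alpha$.

If $\beta>0$, the upper end also has index $\alpha$, and contributes $\beta^2Z_\alpha'$. This limit is independent of the first, since it comes from disjoint $E_i$. If $\beta=0$, then $\int_u^{1/2}q(1-y)^2dy=o(\int_u^{1/2}q^2)$, and (11) shows that the upper half contributes $o_p(\omega)$. The cut at $n_0$ costs $O_p(k^3/n^2)=o_p(\omega)$. Thus $G/\omega\Rightarrow Z_\alpha+\beta^2Z_\alpha'$.

By (7), the fixed-size groups of the lower half after the $j$th have total SSE at most $(Cj^{1-2\alpha}+o(1))k^3W(k)^2$ in mean on $\Omega$. Using (14), and treating the upper half in the same way, we get $F/(k^3W(k)^2)\to(1+\beta^2)c_\alpha$ in probability. Integrating $q'/q$ gives $W(k)/W(k^2)=k^{\alpha+o(1)}$. So $G/F\to0$, and the stated limit follows.

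*Positivity.* Take $N=1$, with $\tau=T$ on $(0,1/2]$ and $\tau=2T$ on $(1/2,1]$. The objective is Gaussian, with mean $O(T^{-2\alpha})$ and standard deviation $cT^{1/2-2\alpha}$. So $Z_\alpha$ has unbounded support. For $T=2,4,8,\dots$ these Gaussian variables are independent, and are positive with probability tending to $1/2$. Hence $Z_\alpha>0$ almost surely. ∎

## 4. COMPARISON WITH EXPERIMENTAL RESULTS

For the three distributions simulated in [6], and $n/k^2\to\infty$, Theorems 3 and 4 read:

- Uniform: $k(R-1)\to\kappa$.
- Exponential: $k^2(R-1)\Rightarrow Z_1/c_1$, where $c_1\approx1.08$.
- Normal: $k^2\dfrac{\log(n/k^2)}{\log(n/k)}(R-1)\Rightarrow\dfrac{Z_1+Z_1'}{2c_1}$.

We ran no new experiments. Table 1 rescales the mean ratios published in [6, Table 2] by the predicted powers of $k$.

**Table 1.** Rescaled mean SSE ratios ($n=1000$).

| $k$ | Uniform $R$ | $k(R-1)$ | Normal $R$ | $k^2(R-1)$ |
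|---|---|---|---|---|
| 2 | 2.2530 | 2.51 | 1.3177 | 1.27 |
| 3 | 1.7867 | 2.36 | 1.1537 | 1.38 |
| 4 | 1.5358 | 2.14 | 1.0850 | 1.36 |
| 5 | 1.4136 | 2.07 | 1.0542 | 1.36 |
| 6 | 1.3415 | 2.05 | 1.0441 | 1.59 |
| 7 | 1.3001 | 2.10 | 1.0338 | 1.66 |
| 8 | 1.2723 | 2.18 | 1.0254 | 1.63 |

The excess $R-1$ varies by a factor of 4.6 for uniform data and 12.5 for normal data. After rescaling, the factors are about 1.2 and 1.3. In [6, Table 1], the standard deviation of $R-1$ is about a quarter of its mean for uniform data, but exceeds its mean for the other two distributions. This agrees with a constant limit in the first case and random limits in the others.

The comparison is only indicative. The theorems concern limits in probability and in distribution as $k\to\infty$, whereas the table gives means for small $k$, not all of which divide $n$.

## 5. CONCLUSIONS

For samples from a regular distribution, with $k$ dividing $n$ and both $k$ and $n/k$ large, the shortest-path algorithm returns the fixed-size partition with high probability when $k\gg\sqrt n$. When $k\ll\sqrt n$, it adds $\kappa/2$ records to the average group. It then saves a fraction of about $\kappa/k$ of the loss when both indices are below $1/2$. Under the conditions of Theorem 4 it saves a random fraction of order $k^{-2\alpha+o(1)}$, so in that range longer tails make optimization relatively less valuable.

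We have characterized $\kappa$ and bounded it, but have not found its exact value. We have also not treated fixed $k$, the critical case in which $n/k^2$ has a positive finite limit, or the ratio when the larger index is $1/2$ or at least $3/2$.
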